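# Estimating the Marginal Cascading Effect of Role Models with Latent Homophily and Individual Response Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resident of a therapeutic community who graduates because of an intervention becomes a role model for peers who leave later, and they in turn influence others. We show that the marginal effect of an intervention, including this whole cascade, can be estimated from one network with one binary outcome per resident. Each resident may have a different, unknown, smooth response to the share of affirmations received from earlier graduates, and peer influence may have any bounded strength. We assume a fixed exit order and a run-in period. Each of the $n$ residents receives on the order of $d$ affirmations from independently drawn senders, with each earlier leaver drawn with probability $O(1/n)$.

In observational data the error is of order $\sqrt{d/n}$, which is minimax optimal. This requires low-rank, well-conditioned tie probabilities between neighboring cohorts, graduation probabilities bounded away from 0 and 1, and $d$ at least a large multiple of $\log n$. Given a randomized treatment with a direct effect bounded below, no rank condition is needed. The error is then of order $d/\sqrt n+e^{-cd}$ for $d\le c\sqrt{n/\log n}$. Once $d$ exceeds a large multiple of $\log n$, both rates match those known for one-step spillovers in experiments without contagion.

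## 1. Introduction

Therapeutic communities (TCs) treat substance abuse through mutual aid among residents. Nath, Warren and Paul (2022) used exit dates and records of affirmations to study whether seeing a peer graduate helps a resident to graduate. They estimated one peer coefficient in a linear or probit model, adjusting for latent homophily with a spectral embedding. They then simulated the fitted model to answer the question that motivated the study. If at-risk residents are given a successful buddy, how many more residents graduate once the effect has travelled through the network?

That calculation relies on a common response to role models. When responses differ, homophily matters twice. It confounds each link, and it determines whether responsive residents are tied to one another. The cascade sums products of individual slopes along paths, so even a correct average slope does not determine it. Yet each resident contributes only one binary outcome, and no individual slope can be estimated consistently.

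Latent homophily and contagion are confounded in general (Shalizi and Thomas, 2011). Adjustment for latent positions targets the coefficients of a specified outcome equation (McFowland and Shalizi, 2023), while Clark (2026) develops sensitivity bounds. Randomization does not by itself solve the problem, because contagion makes an outcome depend on distant treatments (Eckles, Karrer and Ugander, 2017). Leung (2022) handles this dependence when it decays quickly relative to the growth of neighborhoods. Menzel (2025) estimates average partial responses from a single experiment. Li and Wager (2022b) and Shirani and Bayati (2024) estimate propagated effects from repeated outcomes of the same units.

The closest result is that of Li and Wager (2022a). They allow individual smooth responses to the fraction of *treated* neighbors in a randomized experiment, so influence travels one step. With average degree $d$, their unbiased estimator of the spillover has error of order $d/\sqrt n$. Their balanced estimator has error of order $\sqrt{d/n}$ on low-rank graphs.

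We obtain these two rates for the whole cascade, in a model with a fixed exit order and independently drawn ties, and the faster rate needs no experiment. To our knowledge, this is the first estimator with a proved rate for a cascade with individual nonparametric responses and a single outcome per person.

The method passes once through the residents in exit order. It gives each a very noisy score for the change in their graduation probability, built from the scores of their role models. Multiplying by a noisy slope inflates variance by a factor of order $d$, and averaging over role models reduces it by the same order. The exit order then makes the sum over all path lengths converge, whatever the bound on peer influence.

Section 2 gives the model, the estimator and the theorems. Section 3 discusses targeting and limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1 Statistical problem setup

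Number the residents $1,\dots,n$ in order of exit, and let $S_i\in\{0,1\}$ indicate graduation. Latent traits, covariates and dates are treated as fixed. They enter through the quantities $d_i,\pi_i,f_i$ below, which may be related to one another in any way. This is how the model allows latent homophily. Fix a constant $K\ge1$ and an integer $3\le d\le n$.

**Assumption 1 (Network model).** Resident $i$ receives $d_i\in[d,Kd]$ affirmations. Their senders $J_{i1},\dots,J_{id_i}$ are independent draws from an unknown distribution $\pi_i$, independently across residents. Senders who leave after $i$ are recorded as a single symbol $*$. For $j<i$, $\pi_{ij}\le K/n$.

For example, independent Poisson counts of affirmations give independent senders once we condition on the totals $d_i$ and list the senders in random order. Zero probabilities are allowed, as for residents whose stays do not overlap. Put $S_*=0$ and
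$$
\bar Y_i=\frac1{d_i}\sum_{l=1}^{d_i}S_{J_{il}} .
$$
This is the peer graduation variable of Nath, Warren and Paul (2022) for their directed receiver network.

**Assumption 2 (Outcome model).** The outcomes satisfy
$$
S_i=\mathbb 1\{V_i\le f_i(D_i,\bar Y_i)\}.
$$
The $V_i$ are uniform on $[0,1]$ and the $D_i\in\{0,1\}$ are fair coins. They are mutually independent and independent of the senders. Each unknown function $f_i(t,\cdot):[0,1]\to[0,1]$ has two continuous derivatives, both bounded by $K$ in absolute value.

We observe the senders, the $S_i$ and the $D_i$. The variable $D_i$ represents a randomized treatment, and we write $\xi_i=2D_i-1$. In an observational study $f_i$ does not depend on $D_i$, which can then be ignored.

The linear probability and probit models are special cases, with arbitrary individual intercepts and bounded individual slopes. The curves need not be monotone, and their slopes may exceed one.

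### 2.2 The cascading effect estimand

An intervention is specified by fixed vectors $x,w\in[0,1]^n$ that vanish during a run-in period $i\le n_0$. At intensity $q\in[0,1/2]$ it does two things.

- Each affirmation received by $i$ is independently replaced, with probability $qx_i$, by one from a buddy who has already graduated.
- The probability that $D_i=1$ becomes $1/2+qw_i$.

Taking $w=0$ gives the buddy intervention, and taking $x=0$ gives an expansion of the randomized treatment. Define
$$
\mu(q)=\mathbb E_q\Big[\frac1n\sum_iS_i\Big],\qquad \tau=\mu'(0).
$$
We call $\tau$ the *marginal cascading effect*. All later outcomes respond to the intervention, so $\tau$ includes paths of every length. For $x=0$ it is a marginal policy effect in the sense of Hu, Li and Wager (2022).

For a vector $v$, write $\pi_iv=\sum_{j<i}\pi_{ij}v_j$, and let $m_i=\pi_iS$. With $N\sim\mathrm{Bin}(d_i,m)$, define
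$$
F_i(t,m)=\mathbb E f_i(t,N/d_i),\qquad F_i(m)=\tfrac12\{F_i(0,m)+F_i(1,m)\}.
$$
Given earlier outcomes, resident $i$ graduates with probability $F_i(m_i)$. The derivative of this conditional probability in $q$, at $q=0$, is $a_i(m_i)$, where
$$
a_i(m)=x_i(1-m)F_i'(m)+w_i\{F_i(1,m)-F_i(0,m)\}.
$$
Define deterministic quantities recursively by
$$
\bar m_i=\sum_{j<i}\pi_{ij}F_j(\bar m_j),\qquad \rho_i=F_i'(\bar m_i),\qquad \delta_i=a_i(\bar m_i)+\rho_i\,\pi_i\delta . \tag{1}
$$
Finally, let $s_i=x_i+w_i$ and $s^2=n^{-1}\sum_is_i^2$.

**Proposition 1.** *Under Assumptions 1 and 2, there is $C=C(K)$ such that*
$$
\Big|\tau-\frac1n\sum_i\delta_i\Big|\le\frac{Cs}{\sqrt n},\qquad |\mu(q)-\mu(0)-q\tau|\le Cq\,(q+n^{-1/2}).
$$

Thus $q\tau$ approximates the effect of a small intervention. A buddy who supplies about one affirmation corresponds to $q$ of order $1/d$.

Equation (1) also shows why an average slope is insufficient. Take two equal groups that alternate in the exit order, with slopes $\rho$ and $0$. Over a fraction $t$ of that order, an impulse in the first group is amplified by about $e^{\rho t}$ if ties are uniform within groups. It is amplified by about $e^{\rho t/2}$ if ties ignore the groups.

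### 2.3 Estimating the cascade from an instrument

An *instrument* for resident $i>n_0$ is a vector $z^{(i)}\in[-1,1]^{i-1}$ computed from the data on residents $1,\dots,i-1$. We set $z^{(i)}_*=0$. Its quality is described by the unobserved quantities
$$
\alpha_{i1}=\sum_{j<i}\pi_{ij}z_j^{(i)}S_j,\qquad
\alpha_{i0}=-\sum_{j<i}\pi_{ij}z_j^{(i)}(1-S_j),\qquad
\epsilon_i=\alpha_{i1}-\alpha_{i0}=\pi_iz^{(i)} .
$$
A good instrument separates graduates from other senders and has mean close to zero among the likely senders of $i$. Given $\kappa>0$, call resident $i$ *regular* if
$$
\alpha_{i1}\ge\kappa,\qquad \alpha_{i0}\ge\kappa,\qquad d|\epsilon_i|\le1 .
$$
Sections 2.4 and 2.5 construct such instruments.

**Algorithm 1: Cascading effect estimation.** Set $\hat\delta_i=0$ for $i\le n_0$. For $i=n_0+1,\dots,n$, take three disjoint batches of $k_i=\lfloor d_i/3\rfloor$ positions in the list of senders of $i$.

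1. Let $\bar z_i$ be the mean of $z^{(i)}_J$ over the senders $J$ in the first batch.
2. Let $G_i$ be the mean of $\hat\delta_J$ over the senders with $S_J=1$ in the second batch, or $0$ if there are none.
3. In the third batch, independently round each $z_J^{(i)}$ to its sign with probability $|z_J^{(i)}|$, and to $0$ otherwise. Read the senders with $S_J=1$ until their rounded values sum to $+1$ or none remain, and let $T_{i1}$ be the number read. Define $T_{i0}$ in the same way from the senders with $S_J=0$ and the level $-1$.
4. Set
$$
\hat\delta_i=S_i\big\{2w_i\xi_i+d_i\bar z_i\,(G_iT_{i1}+x_iT_{i0})\big\}. \tag{2}
$$

Return $\hat\tau=n^{-1}\sum_i\hat\delta_i$.

Given the instruments, the algorithm takes $O(nd)$ operations. When $\epsilon_i=0$, the product $d_iS_i\bar z_i$ has conditional mean $F_i'(m_i)\alpha_{i1}$, which is the individual slope times an individual first stage. The stopping times divide out that unknown first stage with exponentially small bias.

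This use of stopping times is a form of inverse sampling (Haldane, 1945). The forward propagation of derivative estimates has an analogue in particle filtering (Poyiadjis, Doucet and Singh, 2011), where the transition law is known.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For any instruments and any $\kappa>0$, let*
$$
\eta^2=\mathbb P(\text{some }i>n_0\text{ is not regular})+\max_{i>n_0}\mathbb E\min\{1,(d\epsilon_i)^2\}.
$$
*There are $C,c>0$, depending only on $K$ and $\kappa$, such that*
$$
\mathbb E\min\{1,(\hat\tau-\tau)^2\}\le CR^2,\qquad R^2=\frac dn+e^{-cd}+\eta^2 .
$$

The theorem needs no contraction condition, and the estimator does not truncate the cascade. The strength of peer influence affects only the constants.

### 2.4 Adjusting for homophily in observational data

Divide the exit order into a fixed number $M\ge3$ of consecutive cohorts $B_1,\dots,B_M$ of equal size, and take $n_0=2n/M$. For $b\ge3$, let $\Pi_b$ be the matrix $(\pi_{ij})$ with rows in $B_{b-1}$ and columns in $B_{b-2}$.

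**Assumption 3 (Latent positions and overlap).** For a constant $c_0\in(0,1/4]$ and every $b\ge3$:

1. Every nonzero singular value of $\Pi_b$ is at least $c_0$.
2. For $i\in B_b$, the vector $(\pi_{ij})_{j\in B_{b-2}}$ lies in the row space of $\Pi_b$, and its entries sum to at least $c_0$.
3. All the functions $f_i$ take values in $[c_0,1-c_0]$.

The first two conditions hold in a random dot product model with rolling admission. Let the counts be Poisson with means $\theta_nX_i^TX_j$ for residents whose stays overlap, and zero otherwise. It suffices that cohorts at most two apart overlap, that the positions are bounded, and that their inner products and the eigenvalues of each cohort's second moment matrix are bounded away from zero.

**Algorithm 2: Instrument for cohort $B_b$.** The inputs include $K$ and $c_0$. Let $\hat\Pi_1,\hat\Pi_2,\hat\Pi_3$ estimate $\Pi_b$ by the relative frequencies of senders in the three batches of each resident of $B_{b-1}$.

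1. Let $z^0$ minimize the Euclidean norm $|\hat\Pi_1z|$ subject to $c_0/2\le(2S_j-1)z_j\le1/2$ for all $j\in B_{b-2}$.
2. Collect the right singular vectors of $\hat\Pi_1$ whose singular values exceed $c_0/2$, and multiply them by $\sqrt n$. Project each row onto the ball of radius $K/c_0$, and call the result $\hat U$.
3. Compute
$$
\hat\gamma=\{(\hat\Pi_2\hat U)^T\hat\Pi_3\hat U\}^{-1}(\hat\Pi_2\hat U)^T\hat\Pi_3z^0,\qquad z=z^0-\hat U\hat\gamma .
$$

For $i\in B_b$, let $z^{(i)}$ equal $z$, clipped to $[-1,1]$, on $B_{b-2}$, and zero elsewhere. If a step is undefined, use the zero instrument.

The instrument is a residual of past graduation outcomes, made nearly orthogonal to the latent positions. This follows the ideas of principal component balancing (Li and Wager, 2022a) and recentered instruments (Borusyak and Hull, 2023). Step 3 uses two independent measurements of the ties, so the embedding need only be accurate to within a small constant.

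**Theorem 2.** *Suppose Assumptions 1–3 hold. There are $C_0,C$, depending only on $K,c_0,M$, such that for $d\ge C_0\log n$, Algorithms 1 and 2 give*
$$
\mathbb E\min\{1,(\hat\tau-\tau)^2\}\le C\,\frac dn .
$$
*When $w=0$, neither algorithm uses a randomized treatment.*

The effect of latent traits on outcomes is never estimated and may be nonlinear. Identification comes from the chance variation in who affirms whom.

### 2.5 Result on randomized trials without a latent position model

In a trial, the treatment assignments of the senders can serve as the instrument.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $d^2\le n/(4K\log n)$, and for some $c_0>0$,*
$$
\sum_{j<i}\pi_{ij}\min_{y\in[0,1]}\{f_j(1,y)-f_j(0,y)\}\ge c_0\qquad\text{for all }i>n_0 . \tag{3}
$$
*With $z_j^{(i)}=\xi_j$, Algorithm 1 satisfies*
$$
\mathbb E\min\{1,(\hat\tau-\tau)^2\}\le C\Big(\frac{d^2}{n}+e^{-cd}\Big),
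$$
*where $C,c>0$ depend only on $K$ and $c_0$.*

Here the matrix of tie probabilities may have full rank. Condition (3) asks that the treatment help each resident's potential role models on average. We do not claim that this rate is optimal.

### 2.6 Limits on estimation

The next result shows that Theorem 2 has the best possible rate, and explains why the estimand is a derivative.

**Theorem 4.** *Fix any $(d_i,\pi_i)$ satisfying Assumption 1, and suppose they are known. Let $n_0\le2n/3$, $w=0$, and $x_i=1$ for $i>n_0$. Let $f=(f_i)$ range over the functions with values in $[1/4,3/4]$ that satisfy Assumption 2.*

*(a) There is $c=c(K)>0$ such that every estimator $\check\tau$ satisfies*
$$
\sup_f\mathbb E\min\{1,(\check\tau-\tau)^2\}\ge c\,\frac dn .
$$

*(b) If $q\in(0,1/2]$ is fixed and $d/\log n\to\infty$, no estimator of $\mu(q)-\mu(0)$ is consistent uniformly in $f$.*

Under the conditions of Theorem 2, the marginal effect of this buddy intervention is therefore uniformly consistently estimable if and only if $d=o(n)$. The proof of (a) uses a linear model with one unknown slope. Individual response curves and unknown latent positions thus cost only a constant factor. The obstruction in (a) is the concentration of peer averages, which Hayes and Levin (2024) identified for least squares in the linear-in-means model.

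## 3. Discussion

### 3.1 Counterfactual analysis

Nath, Warren and Paul (2022) target residents by a risk score measured at entry and compare several cut-offs. All cut-offs can be evaluated together. Fix a ranking of the residents $i>n_0$, and let $\tau_\ell$ be the marginal cascading effect when $(x,w)$ is restricted to the first $\ell$ of them. Compute each $\hat\tau_\ell$ with the same instruments, batches and rounding.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$
\mathbb E\min\Big\{1,\max_\ell(\hat\tau_\ell-\tau_\ell)^2\Big\}\le CR^2\log^2n .
$$

Suppose the cut-off is chosen to maximize estimated marginal benefit minus a known marginal cost. The loss relative to the best cut-off is at most twice the maximal error. In the setting of Theorem 2 this is $O_{\mathbb P}(\sqrt{d/n}\,\log n)$.

### 3.2 How the assumptions might fail

1. **Exit order.** Dates may be related to latent traits in any way, but they do not respond to realized ties, outcome shocks or the intervention. Dismissals triggered by peers would violate this.
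2. **Network model.** Independent senders exclude reciprocity beyond what the traits explain. The bound $\pi_{ij}\le K/n$ suits a study covering a bounded number of generations of residents.
3. **Outcome model.** Peers act only through $\bar Y_i$. Residents may differ in how they respond, but a given resident weighs all affirmations from graduates equally.

### 3.3 Takeaway for TC clinicians

Under these assumptions, affirmation records and exit dates suffice to evaluate a small buddy program, including its indirect benefits, without supposing that residents respond alike. The results concern rates. The constants in the bounds grow at least exponentially in $K$, and we report no simulations or data analysis. Accuracy in a unit with a few hundred residents and data-driven confidence intervals remain to be studied.

## References

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91.

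Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

Eckles, D., Karrer, B. and Ugander, J. (2017). Design and analysis of experiments in networks: Reducing bias from interference. *Journal of Causal Inference* 5.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Li, S. and Wager, S. (2022a). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50.

Li, S. and Wager, S. (2022b). Network interference in micro-randomized trials. arXiv preprint.

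McFowland, E. and Shalizi, C. R. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. *Journal of the American Statistical Association* 118.

Menzel, K. (2025). Fixed-population causal inference for models of equilibrium. arXiv preprint.

Nath, S., Warren, K. and Paul, S. (2022). Identifying peer influence in therapeutic communities adjusting for latent homophily. arXiv:2203.14223.

Poyiadjis, G., Doucet, A. and Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika* 98.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research* 40.

Shirani, S. and Bayati, M. (2024). Causal message-passing for experiments with unknown and general network interference. *Proceedings of the National Academy of Sciences* 121.

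Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

## Appendix

### A.1 Proofs

Constants $C,c>0$ may change from line to line and depend only on the constants named in each statement. Let $\mathcal F_i$ be generated by the senders, coins, uniforms and rounding variables of residents $1,\dots,i$. We repeatedly use the discrete Gronwall inequality:
$$
0\le u_i\le A+\frac Bn\sum_{j<i}u_j\ \text{ for all }i\quad\Longrightarrow\quad u_i\le Ae^B . \tag{4}
$$

The first two derivatives of $F_i(t,\cdot)$ equal $d_i$ and $d_i(d_i-1)$ times averages of the first and second differences of $f_i(t,\cdot)$ at spacing $1/d_i$. Both are therefore bounded by $K$. It follows that $|a_i|+|a_i'|\le Cs_i$. Applying (4) to $|\pi_i\delta|\le (K/n)\sum_{j<i}(Cs_j+K|\pi_j\delta|)$ gives
$$
|\pi_i\delta|\le Cs,\qquad |\delta_i|\le C(s_i+s). \tag{5}
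$$

**Proof of Proposition 1.** Write
$$
m_i-\bar m_i=\sum_{j<i}\pi_{ij}\{S_j-F_j(m_j)\}+\sum_{j<i}\pi_{ij}\{F_j(m_j)-F_j(\bar m_j)\}.
$$
The first sum has orthogonal terms and variance at most $K/n$. Applying (4) to the $L^2$ norms gives
$$
\mathbb E(m_i-\bar m_i)^2\le C/n . \tag{6}
$$
This remains true if one outcome is forced to a given value, since that adds a term of size at most $K/n$ to the decomposition.

The law of $S$ can be generated by $S_i=\mathbb 1\{V_i\le F_i(m_i)\}$. Run this recursion twice with the same uniforms, forcing $S_j=1$ in one run and $S_j=0$ in the other. Let $\Delta^j$ be the difference of the two outcome vectors. Differentiating the product of conditional probabilities that defines the law of $S$ gives
$$
n\tau=\sum_j\mathbb E\Big[a_j(m_j)\sum_i\Delta_i^j\Big]. \tag{7}
$$

Fix $j$ and put $N_i=\sum_{l\le i}|\Delta^j_l|$, so that $N_j=1$. For $i>j$, the conditional probability that $|\Delta_i^j|=1$ is at most $K|\pi_i\Delta^j|\le K^2N_{i-1}/n$. Hence $\mathbb EN_i^2\le(1+3K^2/n)\,\mathbb EN_{i-1}^2$, and $\mathbb EN_n^2\le C$.

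The mean value theorem, (6) for both runs, and Cauchy–Schwarz now give
$$
\mathbb E\Delta_i^j=\rho_i\,\pi_i\mathbb E\Delta^j+O(n^{-3/2}),\qquad i>j .
$$
Define $g^j$ by $g^j_i=0$ for $i<j$, $g_j^j=1$, and $g_i^j=\rho_i\pi_ig^j$ for $i>j$. By (4), $|\mathbb E\Delta_i^j-g_i^j|\le Cn^{-3/2}$.

By (6) and the bound on $\mathbb EN_n^2$, replacing $a_j(m_j)$ by $a_j(\bar m_j)$ changes term $j$ of (7) by at most $Cs_j/\sqrt n$. That term therefore equals $a_j(\bar m_j)\sum_ig_i^j+O(s_j/\sqrt n)$. Since $\delta=\sum_ja_j(\bar m_j)g^j$, summing over $j$ proves the first claim.

At intensity $q$, the conditional graduation probability at $m_i=m$ is
$$
\sum_{t=0}^1\{\tfrac12+(2t-1)qw_i\}\,F_i\big(t,\,m+qx_i(1-m)\big).
$$
Its partial derivatives of order at most two in $(q,m)$ are bounded by $C$. The preceding argument thus gives $\mu'(q)=n^{-1}\sum_i\delta_i(q)+O(n^{-1/2})$, where $\bar m_i(q)$ and $\delta_i(q)$ are defined as in (1) from this function. Applying (4) gives first $|\bar m_i(q)-\bar m_i|\le Cq$ and then $|\delta_i(q)-\delta_i|\le Cq$. Integrating in $q$ proves the second claim. ∎

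The following lemma analyzes one step of Algorithm 1.

**Lemma 1.** *Let the earlier scores $(\hat\delta_j)_{j<i}$ be any $\mathcal F_{i-1}$-measurable numbers with $\hat\delta_j=0$ whenever $S_j=0$. Put $u=\pi_i\hat\delta$ and $v=\sum_{j<i}\pi_{ij}\hat\delta_j^2$. If $i$ is regular, the score (2) satisfies*
$$
\big|\mathbb E[\hat\delta_i\mid\mathcal F_{i-1}]-a_i(m_i)-F_i'(m_i)u\big|\le C(d|\epsilon_i|+e^{-cd})(s_i+|u|), \tag{8}
$$
$$
\mathbb E[\hat\delta_i^2\mid\mathcal F_{i-1}]\le Cd\,(s_i^2+u^2)+Cv . \tag{9}
$$

**Proof.** Condition on $\mathcal F_{i-1}$ and drop the index $i$, except on $d_i$. Regularity and $|z_j|\le1$ imply $\kappa\le m\le1-\kappa$.

Let $\mathbf y=(S_{J_l})_{l\le d_i}$. Given $\mathbf y$, the senders are independent, each drawn from $\pi$ conditioned on its graduation status. The resident's own outcome depends on the senders only through $\mathbf y$. Thus $S\bar z$, $G$ and $(T_1,T_0)$ are conditionally independent given $\mathbf y$.

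The rounded values of graduate senders form a random walk with steps in $\{-1,0,1\}$ and drift $\alpha_1/m\ge\kappa$. Extend this walk indefinitely, and let $T$ be its hitting time of $+1$. Hoeffding's inequality gives $\mathbb P(T>l)\le e^{-\kappa^2l/2}$. There is no overshoot, so Wald's identity gives $\mathbb ET=m/\alpha_1$. The same argument for the other senders gives the mean $(1-m)/\alpha_0$. In particular, $\mathbb E[T_0^2+T_1^2\mid\mathbf y]\le C$ for every $\mathbf y$.

Let $\mathcal G$ be the event that each status occurs at least $\kappa k/2$ times in each of the last two batches. Then $\mathbb P(\mathcal G^c)\le Ce^{-cd}$, and on $\mathcal G$,
$$
\mathbb E[G\mid\mathbf y]=\frac um,\qquad
\mathbb E[T_1\mid\mathbf y]=\frac m{\alpha_1}+O(e^{-cd}),\qquad
\mathbb E[T_0\mid\mathbf y]=\frac{1-m}{\alpha_0}+O(e^{-cd}).
$$
The first identity holds because the scores of non-graduates vanish. Off $\mathcal G$, $\mathbb E[G\mid\mathbf y]$ is $u/m$ or $0$. Since $|d_iS\bar z|\le Kd$, after decreasing $c$ we obtain
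$$
\mathbb E\hat\delta=w\{F(1,m)-F(0,m)\}+\mathbb E[d_iS\bar z]\Big(\frac u{\alpha_1}+\frac{x(1-m)}{\alpha_0}\Big)+O(e^{-cd})(x+|u|). \tag{10}
$$

The formula for the derivative of a binomial expectation gives
$$
\mathbb E[S\mid J_1]=F(m)+(S_{J_1}-m)F'(m)/d_i .
$$
Therefore $\mathbb E[d_iS\bar z]=d_iF(m)\epsilon+F'(m)(\alpha_1-m\epsilon)$. This equals both $F'(m)\alpha_1+O(d|\epsilon|)$ and $F'(m)\alpha_0+O(d|\epsilon|)$. Substituting in (10) proves (8).

For (9), we no longer condition on $\mathbf y$. We have
$$
\hat\delta^2\le8w^2+4d_i^2\bar z^2(G^2T_1^2+x^2T_0^2),
$$
and the three batches are independent. Regularity gives $\mathbb E\bar z^2\le\epsilon^2+1/k\le C/d$.

Let $N\sim\mathrm{Bin}(k,m)$ count the graduates in the second batch. For $N>0$, $\mathbb E[G^2\mid N]\le u^2/m^2+v/(mN)$. Also $\mathbb E[N^{-1}\mathbb 1\{N>0\}]\le2\,\mathbb E(N+1)^{-1}\le C/d$. Hence $\mathbb EG^2\le C(u^2+v/d)$, and multiplying these bounds proves (9). ∎

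**Proof of Theorem 1.** Let $\tilde\delta_i$ follow Algorithm 1, except that $\tilde\delta_i=0$ whenever $i$ is not regular. Let $\tilde\tau$ be the mean of these scores. Regularity of $i$ is determined by $\mathcal F_{i-1}$, and $\mathbb P(\tilde\tau\ne\hat\tau)\le\eta^2$. Since $s^2\le4$, it suffices to prove
$$
\mathbb E(\tilde\tau-\tau)^2\le Cs^2R^2 . \tag{11}
$$

Define
$$
h_i=\pi_i(\tilde\delta-\delta),\qquad H_i=\mathbb Eh_i^2,\qquad v_i=\mathbb E\tilde\delta_i^2,\qquad \beta_i=\mathbb E[\tilde\delta_i\mid\mathcal F_{i-1}]-\delta_i .
$$
All of these vanish for $i\le n_0$. For $i>n_0$, let $\lambda_i=d|\epsilon_i|$ if $i$ is regular and $\lambda_i=1$ otherwise. Then $\lambda_i\le1$ and $\mathbb E\lambda_i^2\le\eta^2$. We have
$$
|\beta_i|\le C|h_i|+C(s_i+s)\big(|m_i-\bar m_i|+\lambda_i+e^{-cd}\big).
$$
For regular $i$ this follows by subtracting (1) from the expression in (8) and using (5). Otherwise $\beta_i=-\delta_i$, and it follows from (5) alone. Together with (6) and (9), this gives
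$$
\mathbb E\beta_i^2\le CH_i+C(s_i^2+s^2)R^2,\qquad
v_i\le Cd\,(s_i^2+s^2+H_i)+\frac Cn\sum_{j<i}v_j . \tag{12}
$$

Set
$$
Q_i=\frac1{n^2}\sum_{j<i}v_j+\frac1n\sum_{j<i}H_j .
$$
Each $\tilde\delta_j-\delta_j$ is the sum of $\beta_j$ and a martingale difference with second moment at most $v_j$. For any deterministic weights $|\omega_j|\le K/n$, orthogonality, Cauchy–Schwarz and (12) yield
$$
\mathbb E\Big(\sum_{j<i}\omega_j(\tilde\delta_j-\delta_j)\Big)^2
\le\frac C{n^2}\sum_{j<i}v_j+\frac Cn\sum_{j<i}\mathbb E\beta_j^2
\le C(Q_i+s^2R^2). \tag{13}
$$

Taking $\omega_j=\pi_{ij}$ gives $H_i\le C(Q_i+s^2R^2)$. Because $d/n\le\min\{1,R^2\}$, (12) then gives $v_i/n\le CQ_i+C(s_i^2+s^2)R^2$. Consequently
$$
Q_{i+1}\le\Big(1+\frac Cn\Big)Q_i+\frac Cn(s_i^2+s^2)R^2,\qquad Q_1=0,
$$
so $Q_{n+1}\le Cs^2R^2$. Apply (13) with $i=n+1$ and $\omega_j=1/n$, and then Proposition 1, to obtain (11). ∎

**Proof of Theorem 2.** We show that $\eta^2\le Cd/n$ with $\kappa=c_0^2/16$. Theorem 1 then applies, and $e^{-cd}\le1/n$ when $C_0$ is large. Since $M$ is fixed, it suffices to treat one cohort $B_b$.

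Write $\Pi=\Pi_b$ and let $r$ be its rank. Since $\|\Pi\|_F\le K$, Assumption 3 gives $1\le r\le K^2/c_0^2$. Let $\theta\in(0,c_0/4)$ be a small constant depending only on $K$ and $c_0$.

*Step 1: the preliminary instrument.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_l$ be independent centered $p\times p$ matrices with $\|X_l\|\le L$, and let $\sigma^2$ bound the norms of both $\sum_l\mathbb EX_lX_l^T$ and $\sum_l\mathbb EX_l^TX_l$. Then
$$
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge\theta\Big)\le2p\exp\Big(-\frac{\theta^2}{2\sigma^2+2L\theta/3}\Big).
$$
The matrix $\hat\Pi_1-\Pi$ is such a sum, with one term per draw, $L\le2/\min_ik_i$ and $\sigma^2\le K/\min_ik_i$. For large $C_0$, therefore, $\|\hat\Pi_1-\Pi\|\le\theta$ except with probability $C/n$.

Put $\zeta_j=\{S_j-F_j(m_j)\}/2$ for $j\in B_{b-2}$. By the third part of Assumption 3, $\zeta$ is feasible in Step 1 of Algorithm 2. Its coordinates are martingale differences, so $\mathbb E|\Pi\zeta|^2\le\|\Pi\|_F^2\le K^2$. Thus $|\Pi\zeta|\le\theta\sqrt n$ except with probability $C/n$.

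We work on these two events. Feasible vectors have norm at most $\sqrt n$, so
$$
|\Pi z^0|\le|\hat\Pi_1\zeta|+\theta\sqrt n\le3\theta\sqrt n . \tag{14}
$$

*Step 2: the embedding.* Write the reduced singular value decomposition as $\Pi=W\Sigma U^T/\sqrt n$, with $W^TW=I$ and $U^TU=nI$. Then $U=\sqrt n\,\Pi^TW\Sigma^{-1}$, so each row of $U$ has norm at most $K/c_0$.

Exactly $r$ singular values of $\hat\Pi_1$ exceed $c_0/2$. The corresponding right singular vectors form the matrix $\hat\Pi_1^T\hat W\hat\Sigma^{-1}$. Its component orthogonal to the row space of $\Pi$ has norm at most $2\theta/c_0$, which bounds the sines of the principal angles between the two spaces. Hence, before its rows are projected, $\hat U$ satisfies $\|\hat U-UO\|_F\le C\theta\sqrt n$ for some orthogonal $O$. Projection preserves this bound, because the rows of $UO$ lie in the ball.

For small $\theta$, it follows that $\sigma_r(\Pi\hat U)\ge c_0\sqrt n/2$. The columns of $\Pi\hat U$ therefore span the range of $\Pi$, and there is $\gamma^*$ such that
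$$
z^*=z^0-\hat U\gamma^*\quad\text{satisfies}\quad\Pi z^*=0 .
$$
By (14), $|\gamma^*|\le6\theta/c_0$. We take $\theta$ small enough that $\max_j|z_j^*-z_j^0|\le c_0/8$.

*Step 3: the correction.* Condition on the outcomes of $B_{b-2}$ and on the first batches of $B_{b-1}$, as well as on all earlier data. The other two batches remain independent draws. We have $\hat\gamma-\gamma^*=\Gamma^{-1}g$, where
$$
\Gamma=\frac1n(\hat\Pi_2\hat U)^T\hat\Pi_3\hat U,\qquad g=\frac1n(\hat\Pi_2\hat U)^T\hat\Pi_3z^* .
$$
Each is $1/n$ times a sum of independent bounded terms, one for each resident of $B_{b-1}$. Thus $\mathbb E\Gamma\succeq(c_0^2/4)I$ and $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le C/n$.

Each coordinate of $\hat\Pi_3z^*$ has mean zero and variance at most $C/d$, and is independent of $\hat\Pi_2$. Hence
$$
\mathbb E|g|^2\le\frac C{nd}. \tag{15}
$$
By Chebyshev's inequality, except with probability $C/n$ we have both $|\hat\gamma-\gamma^*|\le C|g|$ and $\max_j|z_j-z_j^*|\le c_0/8$. In that case $c_0/4\le(2S_j-1)z_j\le1$, so the final clipping changes nothing.

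For $i\in B_b$, the second part of Assumption 3 gives $\pi_iz^*=0$. Therefore, simultaneously for all such $i$,
$$
|\epsilon_i|\le C|g|,\qquad \alpha_{i1}+\alpha_{i0}=\sum_{j\in B_{b-2}}\pi_{ij}(2S_j-1)z_j\ge\frac{c_0^2}4 .
$$
For large $C_0$ we have $d\ge8/c_0^2$, so every $i\in B_b$ is regular whenever $Cd|g|\le1$. By (15), both $\mathbb P(Cd|g|>1)$ and $\mathbb E(d|g|)^2$ are at most $Cd/n$. Adding the exceptional probabilities gives $\eta^2\le Cd/n$. ∎

**Proof of Theorem 3.** Here $\epsilon_i=\sum_{j<i}\pi_{ij}\xi_j$ and $\sum_{j<i}\pi_{ij}^2\le K/n$. Hence $\mathbb E(d\epsilon_i)^2\le Kd^2/n$, and Hoeffding's inequality gives $\mathbb P(|\epsilon_i|>t)\le2e^{-nt^2/(2K)}$. In particular,
$$
\mathbb P(d|\epsilon_i|>1)\le2n^{-2},\qquad \mathbb P(|\epsilon_i|>c_0/8)\le2e^{-cn}.
$$

Next, $\mathbb E[\xi_jS_j\mid\mathcal F_{j-1}]=\{F_j(1,m_j)-F_j(0,m_j)\}/2$. By (3), the predictable part of $\alpha_{i1}$ is at least $c_0/2$. Azuma's inequality gives $\mathbb P(\alpha_{i1}<3c_0/8)\le e^{-cn}$.

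Since $\alpha_{i0}=\alpha_{i1}-\epsilon_i$, a union bound shows that all $i>n_0$ are regular with $\kappa=c_0/4$, except with probability $C/n$. Thus $\eta^2\le Cd^2/n$, and Theorem 1 applies. ∎

**Proof of Theorem 4.** Let $f_i^0(t,y)=\tfrac12+\tfrac18(2t-1)$. Under $f^0$ the outcomes are independent fair coins, the intervention has no effect, and $\bar m_i=\tfrac12\sum_{j<i}\pi_{ij}\le\tfrac12$. Moreover,
$$
\mathbb E(\bar Y_i-\bar m_i)^2\le\frac1{4d}+\frac K{4n}\le\frac K{2d}.
$$

(a) Let $f_i^1(t,y)=f_i^0(t,y)+\rho(y-\bar m_i)$, with $\rho=\tfrac18\sqrt{d/(Kn)}$. These functions belong to the stated class. The senders and coins have the same law in both models. For Bernoulli laws, $\mathrm{KL}(p\,\|\,p')\le(p-p')^2/\{p'(1-p')\}$. By the chain rule, the divergence of the data laws is at most
$$
\frac{16}3\,n\rho^2\,\frac K{2d}=\frac1{24}.
$$
Their total variation distance is therefore less than $1/2$.

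Under $f^1$ the means obey a linear recursion exactly. This gives $\mathbb ES_i=1/2$, and $\partial_q\mathbb E_qS_i$ at $q=0$ equals $\delta_i=\rho x_i(1-\bar m_i)+\rho\,\pi_i\delta\ge\rho x_i/2$. Hence $\tau\ge\rho/6$. In at least one of the two models, any estimator errs by at least $\rho/12$ with probability at least $1/4$. This proves (a).

(b) Let $f_i^1(t,y)=f_i^0(t,y)+\tfrac1{24}(y-\bar m_i-q/4)_+^3$, which also belongs to the class. With the same senders, coins and uniforms, the two models produce identical data unless some $\bar Y_i$ exceeds $\bar m_i+q/4$ under $f^0$. Apply Hoeffding's inequality to $m_i$, and to $\bar Y_i$ given $m_i$. This event has probability at most $2ne^{-cq^2d}\to0$. So the data laws merge in total variation, and $\mu(0)\to1/2$ under $f^1$.

Under $f^1$ and the intervention, every graduation probability is at least $1/2$. For $i>n_0$ it follows that $\mathbb E_q\bar Y_i\ge q+(1-q)\bar m_i\ge\bar m_i+q/2$. Jensen's inequality gives $\mathbb E_qS_i\ge\tfrac12+\tfrac1{24}(q/4)^3$. Thus $\mu(q)-\mu(0)$ is bounded away from zero for large $n$ under $f^1$, and equals zero under $f^0$. No estimator is consistent under both. ∎

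**Proof of Corollary 1.** Regularity does not depend on $(x,w)$, and both $\tilde\tau$ and $\tau$ are linear in $(x,w)$. For a dyadic interval $I$ of ranks, let $\mathcal E_I$ be the error $\tilde\tau-\tau$ of the intervention restricted to $I$. By (11),
$$
\mathbb E\,\mathcal E_I^2\le \frac{CR^2}n\sum_{i\in I}s_i^2 .
$$
Every initial segment of ranks is a disjoint union of at most $1+\log_2n$ dyadic intervals. By Cauchy–Schwarz,
$$
\max_\ell(\tilde\tau_\ell-\tau_\ell)^2\le(1+\log_2n)\sum_I\mathcal E_I^2 .
$$
Each resident lies in at most $1+\log_2n$ of these intervals, so the right side has expectation at most $CR^2\log^2n$. Finally, $\tilde\tau_\ell=\hat\tau_\ell$ for all $\ell$, except with probability at most $\eta^2$. ∎
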